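\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\Y{\mathcal{Y}}
\def\D{\mathcal{D}}

\title{Who Survives in a Household?\\ The Long-Run Sharing Rule in an Incomplete Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the efficient consumption plan of $n$ infinitely lived CRRA members who share one account and differ in risk aversion and impatience. The market is incomplete and driven by a uniformly ergodic factor. The interest rate is nonnegative and bounded, and the price of risk is bounded and stays away from zero. Outside a null set of discount rates, we classify the long-run behavior of the consumption shares in terms of $n$ single agent growth rates. Either one member ends up with everything, or exactly two coexist forever. In the second case their shares have a limit law that depends neither on the initial wealth nor on the bargaining weights. Several outcomes may have positive probability, and we determine which. Unless the minimal deflator is optimal for every CRRA investor, permanent coexistence occurs on an open set of preferences, and on another open set each of the $n$ members may become the sole survivor. Both happen with a bounded mean-reverting price of risk that is imperfectly correlated with the stock.
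\end{abstract}

\section{Introduction}

A household that pools its savings must decide what each member consumes, now and at all later dates. In Chiappori's collective model \cite{Chi88,Chi92}, an efficient household settles this through a sharing rule. Mbodji, Nguyen-Huu and Pirvu \cite{MNP} obtained the rule for the Merton problem in a complete market, where wealth is divided once and each member then acts alone. They ask how risk aversion and impatience shape the rule, and they leave incomplete markets open. We determine where the rule goes, in such a market, as time passes.

In a complete market, prices dictate the growth of marginal utility. Apart from ties, a single member then ends up with all of the consumption. This is a version of Ramsey's conjecture \cite{Ram,Bec}. In exchange economies the survivor is identified by an index \cite{San,BE,Yan,CJMN}. With common beliefs, she minimizes $\beta_i+R_i\chi$, where $\beta_i$ is her discount rate, $R_i$ her relative risk aversion and $\chi$ the growth rate of aggregate consumption. Lasting heterogeneity is usually obtained by giving up efficient risk sharing \cite{BC}, infinite lives \cite{GP} or separable utility \cite{Bor}.

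We keep all three. The household commits to a plan that maximizes
\begin{equation}\label{eq:problem}
\sum_{i=1}^n\mu_i\,\E\int_0^\infty e^{-\beta_it}\,U_i(c^i_t)\,dt ,
\end{equation}
where the $U_i$ are CRRA utilities and the $\mu_i>0$ are bargaining weights. The members insure each other perfectly, but the risk of changing investment opportunities cannot be fully hedged in the market. Its shadow price depends on who holds the wealth. The growth rate $\chi$ thus depends on the shares, which in turn move according to $\chi$.

Our main result, Theorem \ref{thm:main}, resolves this feedback. Let $\chi_i$ be the growth rate of the consumption of member $i$ when she lives alone, and set $F(\chi)=\chi_i$ when $i$ minimizes $\beta_i+R_i\chi$. For almost all discount rates, the growth rate of the household converges to a point at which the step function $F$ crosses the diagonal from above. Every such point is selected with positive probability. A crossing on a flat piece of $F$ leaves one survivor. A crossing at a jump leaves two, whose shares fluctuate forever and forget the bargaining weights. So the problem separates into single agent problems once more, but now as regards its long-run outcome. Theorem \ref{thm:dichotomy} shows that these effects are not special to an example. Either the minimal deflator is optimal for all CRRA investors, or both coexistence and random selection among all $n$ members occur on open sets of preferences.

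The closest earlier work is that of Dumas \cite{Dum}. He studied two equally patient investors, one of them logarithmic, who share a single technology with independent returns, and found that their wealth distribution need not degenerate. Borovi\v cka \cite{Bor} decides the survival of two agents with recursive preferences by examining each one when she is negligible. That idea is behind our criterion too. Both papers analyze a scalar diffusion. Here the number of members and of factors is arbitrary, and we use no regularity of the Bellman equation, which is fully nonlinear and degenerate. Long-run shadow prices of risk for one CRRA investor are studied in \cite{GR}, and the long-horizon portfolio of a fund that shares terminal wealth in \cite{Turn}. Our proofs adapt arguments from stochastic approximation \cite{Pem}, monotone Markov chains \cite{KS} and Harris' theorem \cite{HM}.

The results require a finite Merton problem for each member, bounded market coefficients, a price of risk away from zero and a uniformly ergodic factor. The unbounded Ornstein--Uhlenbeck price of risk of \cite{KO,Wac} is therefore not covered, and we treat a bounded analogue. The exceptional null set of discount rates is only partly classified.

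Section \ref{sec:market} describes the market. Section \ref{sec:household} states the household problem and proves estimates that are uniform in the shares. Section \ref{sec:solution} contains the two theorems, and Section \ref{sec:application} the mean-reverting model.

\section{The financial market and portfolio properties}\label{sec:market}

\subsection{An incomplete financial market}

Let $(W,W^\perp)$ be a standard Brownian motion in $\R^d\times\R^{d'}$ on the canonical space, with augmented filtration $(\F_t)$. We write $\E_t$ and $\P_t$ for conditioning on $\F_t$. A factor $\xi$, with values in a closed subset of a Euclidean space, solves a time-homogeneous stochastic differential equation driven by $(W,W^\perp)$. We assume that this equation has a pathwise unique strong solution from every starting point, and we denote its transition kernel by $P_t$. The bank account and the $d$ stocks follow
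$$
dS^0_t=r(\xi_t)S^0_t\,dt,\qquad
dS_t=\mathrm{diag}(S_t)\big[r(\xi_t)\mathbf 1\,dt+\sigma(\xi_t)\big(\theta(\xi_t)\,dt+dW_t\big)\big],
$$
with Borel coefficients and $\sigma$ locally bounded and invertible. The noise $W^\perp$ is not traded.

\begin{assumption}\label{ass:market}
There are constants such that $0\le r\le r_+$ and $0<\theta_-\le|\theta|\le\theta_+$. For some $t_0>0$,
$$
\sup_{\xi,\xi'}\ \sup_A\ |P_{t_0}(\xi,A)-P_{t_0}(\xi',A)|<1 .
$$
\end{assumption}

The last condition implies that $P_t(\xi,\cdot)$ converges in total variation to an invariant law $m$, exponentially fast and uniformly in $\xi$. It holds, for example, for smooth elliptic diffusions on compact connected manifolds.

\subsection{Admissible portfolios and deflators}

A plan consists of a progressive exposure $\pi$ and progressive consumption rates $c^1,\dots,c^n\ge0$. Write $C=\sum_ic^i$. The plan is admissible for $x>0$ if the equation
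$$
dX_t=(rX_t-C_t)\,dt+\pi_t^\top(\theta\,dt+dW_t),\qquad X_0=x,
$$
is well defined and $X\ge0$.

Let $\Y$ be the set of deflators $Y=e^{-\ell}$, where
\begin{equation}\label{eq:ell}
\ell_t=\int_0^tr\,du+N_t+\tfrac12\langle N\rangle_t,\qquad
N_t=\int_0^t\theta^\top dW+\int_0^t\nu^\top dW^\perp ,
\end{equation}
and $\nu$ is progressive and locally square integrable. The choice $\nu=0$ gives the minimal deflator $Y^0$. Every deflator has the form $Y^0M$ with $M=\mathcal E(-\int\nu^\top dW^\perp)$. Hence $\Y$ is a convex set of positive supermartingales. We put
$$
g_0=\int\big(r+\tfrac12|\theta|^2\big)\,dm>0 .
$$

\section{The household problem}\label{sec:household}

\subsection{Risk aversion and impatience}

Member $i$ has marginal utility $U_i'(c)=c^{-R_i}$. Let $\hat g(R)=r_++\theta_+^2/(2R)$ and
$$
\D=\{(R,\beta):\ R>0,\ \beta>0,\ \beta>(1-R)\hat g(R)\}.
$$
This set is open and connected. The last inequality is Merton's finiteness condition, and it is automatic when $R\ge1$.

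\begin{assumption}\label{ass:pref}
The pairs $(R_i,\beta_i)$ are distinct and belong to $\D$.
\end{assumption}

Assumptions \ref{ass:market} and \ref{ass:pref} hold throughout. The value of \eqref{eq:problem} is $V(x)$. The \emph{sharing rule} at time $t$ is the vector of optimal shares $s^i_t=c^i_t/C_t$, a point of the simplex $\Delta$. A member \emph{vanishes} if her share tends to zero, and \emph{survives} otherwise.

\subsection{The dual problem}

Set $q_i=1-1/R_i$, $\lambda_i=\beta_i/R_i$ and $\phi_q(y)=\int_y^1u^{q-1}du$. For $Y\in\Y$ and $s\in\Delta$ define
$$
J_i(Y)=\E\int_0^\infty e^{-\lambda_it}\phi_{q_i}(Y_t)\,dt,\qquad J_s=\sum_{i:\,s_i>0}s_iJ_i .
$$
Since $\phi_q(y)\ge1-y$, we have $J_i\ge0$. A Girsanov transformation gives $\E\phi_{q_i}(Y^0_t)\le\phi_{q_i}(e^{-\hat g(R_i)t})$. Dropping the index on the right, it follows that
\begin{equation}\label{eq:Jbar}
J_i(Y^0)\le\frac{\hat g}{\lambda(\lambda+q\hat g)}<\frac{\phi_q(0+)}{\lambda}\in(0,\infty].
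\end{equation}

\begin{proposition}\label{prop:dual}
For $s\in\Delta$ and $\xi_0=\xi$, the functional $J_s$ has a unique minimizer $Y^{s,\xi}\in\Y$, and it can be chosen measurable in $(s,\xi)$.
\begin{enumerate}
\item[(a)] The optimal consumption in \eqref{eq:problem} is unique and equals
\begin{equation}\label{eq:foc}
c^i_t=\big(ye^{\beta_it}Y_t/\mu_i\big)^{-1/R_i},\qquad y=V'(x),\quad Y=Y^{s_0,\xi_0},
\end{equation}
where $s_0$ is the vector of initial shares.
\item[(b)] Let $Y=Y^{s,\xi}$, and let $s_t\in\Delta$ be proportional to $\big(s_i(e^{\beta_it}Y_t)^{-1/R_i}\big)_i$. For every finite stopping time $\tau$, the process $Y_{\tau+\cdot}/Y_\tau$ is $Y^{s_\tau,\xi_\tau}$ evaluated at the Brownian increments after $\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Maximizing over the division of $C_t$ turns \eqref{eq:problem} into a single agent problem with a utility field that satisfies the Inada conditions. We use the duality theorem of \cite{CCFM}. It applies on an infinite horizon if a deflator exists, the dual value is less than $+\infty$ and the primal value exceeds $-\infty$. It states that $V'$ maps $(0,\infty)$ onto itself and that both problems have unique solutions. For $y=V'(x)$, the dual solution is the marginal utility of optimal consumption. The dual domain is the closure in measure of the nonnegative processes dominated by elements of $y\Y$.

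Here the dual value is finite by \eqref{eq:Jbar}. A slowly decreasing consumption paid from the bank account has finite utility. Up to an additive constant, the dual objective at $yY$ is $y\sum_i(\mu_i/y)^{1/R_i}J_i(Y)$.

Any sequence of deflators has forward convex combinations that converge $dt\otimes d\P$-a.e.\ to a supermartingale deflator \cite{FK,Zit}. A strictly positive supermartingale deflator is an element of $\Y$ times a nonincreasing process bounded by one \cite[Proposition 3.2]{LZ}. The dual solution is strictly positive, so it is dominated by an element of $y\Y$. It equals that element because the objective is strictly decreasing. This proves (a). It also proves existence and uniqueness for every $s$, since we may discard the members with $s_i=0$ and take $\mu_i=s_i^{R_i}$ and $y=1$.

The set of factors $M=Y/Y^0$ does not depend on $(s,\xi)$. Choose a sequence $(M^j)$ that is dense in it for locally uniform convergence in probability. By convexity and Fatou's lemma, $\min J_s$ is the infimum over the countable family $Y^0((1-\eta)M^j+\eta)$, with $\eta\in(0,1)$ rational. Near-minimizers can therefore be chosen measurably in $(s,\xi)$. By strict convexity they converge in measure to $Y^{s,\xi}$, which thus has a measurable version.

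Finally, $\phi_q(ab)=\phi_q(a)+a^q\phi_q(b)$. Given $\F_\tau$, the part of $J_s$ that depends on $Y_{\tau+\cdot}/Y_\tau$ is therefore a positive multiple of $J_{s_\tau}$, with the factor started at $\xi_\tau$. If this continuation were not optimal on an event of positive probability, replacing it there by the minimizer would lower $J_s$. This proves (b).
\end{proof}

\subsection{Uniform estimates}

In the next three lemmas, $\ell$ and $N$ are associated with $Y^{s,\xi}$ through \eqref{eq:ell}, and $H\ge1$ is fixed. The constants do not depend on $(s,\xi)$, nor on preferences in a compact subset of $\D$. By Proposition \ref{prop:dual}(b), the estimates also hold conditionally after any finite stopping time. From now on, $c$ and $C$ without a time index denote positive constants.

\begin{lemma}\label{lem:moments}
We have $\E\exp\big(c\langle N\rangle_H+c\sup_{t\le H}|\ell_t|\big)\le C$.
\end{lemma}

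\begin{proof}
Since $J_s(Y)\le J_s(Y^0)$, some member has $J_i(Y)\le J_i(Y^0)$. Let $(q,\lambda)$ be her parameters. Fix $p\in(0,1)$ larger than all the $q_j$. The function $a(t)=(\E Y_t^p)^{1/p}\le1$ is nonincreasing, and $u\mapsto\phi_q(u^{1/p})$ is convex. By Jensen's inequality,
$$
J_i(Y)\ge\lambda^{-1}e^{-\lambda t}\phi_q(a(t))\qquad\text{for all }t>0 .
$$
The strict inequality in \eqref{eq:Jbar} and compactness give uniform constants $t_1,a_1>0$ with $a(t_1)\ge a_1$.

Now $Y^p\le\mathcal E(-pN)\exp(-\frac{p(1-p)}2\langle N\rangle)$. With H\"older's inequality this yields
$$
a_1^p\le e^{-p(1-p)K/2}+\P(\langle N\rangle_{t_1}\le K)^{1-p}.
$$
So $\P(\langle N\rangle_{t_1}\le K)\ge c$ for a uniform $K$. Applying this at the times when $\langle N\rangle$ reaches $K,2K,\dots$, we get $\P(\langle N\rangle_{t_1}>jK)\le(1-c)^j$. Covering $[0,H]$ by intervals of length $t_1$ gives an exponential moment for $\langle N\rangle_H$. The exponential martingale inequality then gives one for $\sup_{t\le H}|N_t|$, and hence for $\sup_{t\le H}|\ell_t|$.
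\end{proof}

\begin{lemma}\label{lem:stability}
Let $\ell$ and $\ell'$ correspond to the same $\xi$, with shares and preferences that differ by at most $\delta$. Then $\E\sup_{t\le H}|\ell_t-\ell'_t|\to0$ uniformly as $\delta\to0$.
\end{lemma}

\begin{proof}
Let $J,J'$ be the two objectives and $Y,Y'$ their minimizers. For $q'$ slightly below $\min(q,0)$ we have $|\phi_q(u)|+|\partial_q\phi_q(u)|\le C(u+u^{q'})$. Together with the strict inequalities that define $\D$, this shows that $|J-J'|\le C_\eta\delta$ on the set of deflators above $\eta Y^0$, for small $\delta$.

Put $\tilde Y=(1-\eta)Y'+\eta Y^0$. By convexity, $J(\tilde Y)\le\min J'+C\eta+C_\eta\delta$. Exchanging the roles of $J$ and $J'$ gives $\min J'\le\min J+C\eta+C_\eta\delta$. Therefore
$$
\tfrac12J(Y)+\tfrac12J(\tilde Y)-J\big(\tfrac12(Y+\tilde Y)\big)\le C\eta+C_\eta\delta .
$$
Some share is at least $1/n$, each $\phi_q$ is strongly convex on compact subsets of $(0,\infty)$, and $\ell,\ell'$ are tight by Lemma \ref{lem:moments}. Letting $\delta\to0$ and then $\eta\to0$, we find that $Y-Y'\to0$ in measure on $[H,H+1]\times\Omega$, uniformly.

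The conditional form of Lemma \ref{lem:moments} bounds the BMO norms of $N$ and $N'$ on $[0,H+1]$. So $\mathcal E(-N)$ and $\mathcal E(-N')$ are martingales there, uniformly bounded in $L^p$ for some $p>1$ \cite[Theorems 2.3 and 3.1]{Kaz}. Their difference is then small in $L^1$ at some time in $[H,H+1]$. By Doob's inequality, its supremum on $[0,H]$ is small in probability. Lemma \ref{lem:moments} lets us pass to logarithms and to expectations.
\end{proof}

\begin{lemma}\label{lem:steer}
There is $K_0$ with the following property. For every $K$ there is $p>0$ such that $\P(|\ell_H-b|\le K_0)\ge p$ whenever $|b|\le K$.
\end{lemma}

\begin{proof}
Write $N=B_{\langle N\rangle}$ for a Brownian motion $B$, and note that $\langle N\rangle_1\ge\theta_-^2$. With a probability that depends only on $K$ and the market bounds, $B_u+u/2$ visits both $K+r_+$ and $-K-r_+$ before $u=\theta_-^2$. On this event $\ell$ hits $b$ by time $1$. By Lemma \ref{lem:moments}, for a uniform $K_0$ it stays within $K_0$ of $b$ from the hitting time until $H$ with conditional probability at least $1/2$.
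\end{proof}

\section{Solution to the problem}\label{sec:solution}

\subsection{The single agent problems}

Consider an investor who lives alone, with preferences $(R,\beta)\in\D$ and optimal shadow price of risk $\nu$. Writing $\E^m$ for the expectation when $\xi_0$ has law $m$, define
\begin{equation}\label{eq:g}
g(R,\beta)=\E^m\ell_1=g_0+\tfrac12\,\E^m\int_0^1|\nu_t|^2dt .
\end{equation}
For the members of the household, put $g_i=g(R_i,\beta_i)$ and $\chi_i=(g_i-\beta_i)/R_i$.

\begin{proposition}\label{prop:single}
The function $g$ is continuous on $\D$, and $g(1,\beta)=g_0$. We have $g(R,\beta)=g_0$ if and only if $Y^0$ is optimal for this investor from $m$-almost every state. When member $i$ lives alone, $t^{-1}\log c^i_t\to\chi_i$ almost surely.

Moreover, for each $\varepsilon>0$ there are an integer $H$ and $\eta>0$ such that, in the household,
\begin{equation}\label{eq:drift}
\big|\E_t[\ell_{t+H}-\ell_t]-Hg_i\big|\le\varepsilon H\qquad\text{on }\{s^i_t\ge1-\eta\}.
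\end{equation}
\end{proposition}

\begin{proof}
Continuity follows from Lemma \ref{lem:stability}. If $R=1$, Jensen's inequality shows that $Y^0$ is optimal. The characterization of $g=g_0$ follows from \eqref{eq:g}, the invariance of $m$ and Proposition \ref{prop:dual}(b).

When $i$ is alone, $\varphi(\xi)=\E[\ell_1\mid\xi_0=\xi]$ is bounded and $\E\ell_H=\sum_{j<H}P_j\varphi(\xi_0)$. By uniform ergodicity, $|\E\ell_H-Hg_i|\le C$ for all integers $H$. The strong law for martingale differences bounded in $L^2$ gives $\limsup|\ell_t/t-g_i|\le C/H$. So $\ell_t/t\to g_i$, and \eqref{eq:foc} gives the growth rate of consumption. For \eqref{eq:drift}, take $H\ge2C/\varepsilon$ and then choose $\eta$ by Lemma \ref{lem:stability}.
\end{proof}

\subsection{The long-run sharing rule}

For $\chi\in\R$, let $I(\chi)$ be the set of members who minimize $\beta_i+R_i\chi$.

\begin{definition}
We call $\chi$ a \emph{switching rate} if $I(\chi)$ has more than one element. There are finitely many such rates. Elsewhere we set $F(\chi)=\chi_i$, where $I(\chi)=\{i\}$. The household is \emph{regular} if $F(\chi-)\ne\chi$ and $F(\chi+)\ne\chi$ at every switching rate. A rate $\chi$ is \emph{stable} if one of the following holds:
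\begin{itemize}
\item it is not a switching rate, and $F(\chi)=\chi$;
\item it is a switching rate, and $F(\chi-)>\chi>F(\chi+)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:market} and \ref{ass:pref} hold, and let the household be regular. Fix any initial wealth, initial state and bargaining weights.
\begin{enumerate}
\item[(i)] Almost surely, $t^{-1}\log C_t$ converges to a stable rate $\Gamma$. Every stable rate is attained with positive probability. Moreover,
$$
\lim_{t\to\infty}\frac1t\log s^i_t=-\frac1{R_i}\Big(\beta_i+R_i\Gamma-\min_j(\beta_j+R_j\Gamma)\Big),
$$
so the members outside $I(\Gamma)$ vanish exponentially fast.
\item[(ii)] Let $\chi$ be a stable switching rate. Conditionally on $\{\Gamma=\chi\}$,
$$
\big(e^{-\chi t}c^i_t\big)_{i\in I(\chi)}\ \longrightarrow\ \big((\mu_ie^{Z})^{1/R_i}\big)_{i\in I(\chi)}\quad\text{in law},
$$
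where $Z$ is a real random variable that is unbounded above and below. The empirical laws over $[0,T]$ converge weakly to the same limit, almost surely on $\{\Gamma=\chi\}$. In particular, all members of $I(\chi)$ survive.
\item[(iii)] The law of $Z$ depends only on the market coefficients and on the preferences and weights of the members of $I(\chi)$. If $I(\chi)$ has two elements, the limit law of their shares does not depend on the weights either.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections. We first draw a consequence.

\begin{corollary}\label{cor:two}
Fix the risk aversions. For Lebesgue-almost all admissible discount rates, the household is regular and almost surely has one or two survivors.

For a couple with $R_1>R_2$, let $\chi^*=(\beta_2-\beta_1)/(R_1-R_2)$. The outcomes are as follows.
\begin{center}
\begin{tabular}{ll}
$\chi_1,\chi_2<\chi^*$ & only member $1$ survives\\
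$\chi_1,\chi_2>\chi^*$ & only member $2$ survives\\
$\chi_2<\chi^*<\chi_1$ & both survive, and consumption grows at the rate $\chi^*$\\
$\chi_1<\chi^*<\chi_2$ & one survives, and each does so with positive probability
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Irregularity forces $\chi_i=(\beta_j-\beta_i)/(R_i-R_j)$ for some pair with $R_i\neq R_j$. Since $\chi_i$ does not depend on $\beta_j$, this determines $\beta_j$ given $\beta_i$. A triple tie forces three of the points $(R_i,\beta_i)$ onto a nonvertical line. Both conditions define null sets. For a couple, $F=\chi_1$ to the left of $\chi^*$ and $F=\chi_2$ to its right.
\end{proof}

The mechanism can be read from \eqref{eq:g}. Suppose that the cautious spouse attaches the larger shadow price to unhedgeable risk. While she holds most of the wealth, marginal utility falls quickly along typical paths, and this favors her bolder partner. Once he holds most of it, the fall slows down, and this favors her. If the bolder spouse has the larger shadow price, the feedback is reversed and an early lead can become permanent.

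\subsection{Selection of the growth rate}

Put $\gamma_t=\ell_t/t$ and $L_i(g)=(g-\beta_i)/R_i$. By \eqref{eq:foc},
\begin{equation}\label{eq:lines}
\log c^i_t=\log c^i_0+tL_i(\gamma_t).
\end{equation}
The increasing map $g\mapsto\chi=\max_iL_i(g)$ is the inverse of $\chi\mapsto\min_i(\beta_i+R_i\chi)$. Its set of kinks $\mathcal K$ corresponds to the switching rates. For $g\notin\mathcal K$, a single line $L_i$ is on top. We call $i$ the \emph{leader} at $g$ and set $G(g)=g_i$.

Since $g_i-g=R_i(\chi_i-\chi)$, the sign of $G(g)-g$ is that of $F(\chi)-\chi$. We call $g$ stable when $\chi$ is. By \eqref{eq:lines}, part (i) of the theorem amounts to showing that $\gamma_t$ converges to a stable point and that each of them has positive probability.

The leader's line exceeds every other line by at least $c\min(1,\mathrm{dist}(g,\mathcal K))$. So if $i$ is the leader at $\gamma_t$,
\begin{equation}\label{eq:leader}
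1-s^i_t\le C\exp\big(-ct\min(1,\mathrm{dist}(\gamma_t,\mathcal K))\big).
\end{equation}
From here on, constants may depend on the household and on its initial data.

\begin{lemma}\label{lem:barrier}
Let $[a,b]$, with $a<b$, contain no kink, and suppose that $G(g)>g$ on it. For large $t$, the conditional probability given $\F_t$ that $\gamma$ makes a passage from $b$ to $a$ after time $t$ is at most $C/t$. Almost surely, $\gamma$ does not converge to a point of $(a,b)$. The symmetric statements hold if $G(g)<g$.
\end{lemma}

\begin{proof}
Let $2\varepsilon=\min_{[a,b]}(G(g)-g)$ and take $H$ from \eqref{eq:drift}. Put $t_j=t+jH$ and write $\ell_{t_{j+1}}-\ell_{t_j}=H(D_j+e_j)$, where $D_j$ is $\F_{t_j}$-measurable and $\E_{t_j}e_j=0$. By Lemma \ref{lem:moments}, $D_j$ and $\E_{t_j}e_j^2$ are bounded. We have
\begin{equation}\label{eq:SA}
\gamma_{t_{j+1}}-\gamma_{t_j}=\frac H{t_{j+1}}\,(D_j-\gamma_{t_j}+e_j).
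\end{equation}
For large $t$, \eqref{eq:drift} and \eqref{eq:leader} give $D_j-\gamma_{t_j}\ge\varepsilon$ whenever $\gamma_{t_j}\in[a,b]$.

Let $\delta=(b-a)/10$. By the inequalities of Doob and Chebyshev, the following holds with conditional probability at least $1-C/t$. All partial sums of $\sum_jHe_j/t_{j+1}$ are at most $\delta$ in modulus, and $|\ell_u-\ell_{t_j}|\le\delta t_j/2$ for all $j$ and all $u\in[t_j,t_{j+1}]$.

On this event, and for large $t$, $\gamma$ varies by at most $2\delta$ over any block $[t_j,t_{j+1}]$ in which it meets $[a,b]$. By \eqref{eq:SA}, it falls by at most $2\delta$ along consecutive times $t_j$ spent in $[a,b]$. It therefore cannot go from $b$ to $a$.

Finally, $\sum_je_j/t_{j+1}$ converges almost surely, while $\sum_j1/t_{j+1}$ diverges. So \eqref{eq:SA} excludes a limit in $(a,b)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
{\bf 1.} By Lemma \ref{lem:moments} and the strong law, $\limsup|\gamma_t|<\infty$. There are finitely many kinks and fixed points of $G$. If $\gamma$ did not converge, it would cross some rational interval as in Lemma \ref{lem:barrier} infinitely often in both directions. This has probability zero. So $\gamma$ converges, and by the same lemma its limit is a fixed point of $G$ or a kink. Fixed points are stable.

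{\bf 2.} We record the behavior near a kink $k$. Put $z_t=\ell_t-kt-\log y$. Choose $\delta>0$ so small that $k$ is the only kink or fixed point within distance $3\delta$ of $k$. By regularity, we can choose $\varepsilon>0$ with $|G(k\pm)-k|\ge2\varepsilon$. By \eqref{eq:drift} and \eqref{eq:leader}, there are $H$ and $K$ such that, for all large $t$,
\begin{equation}\label{eq:kink}
\begin{gathered}
\text{on }\{|\gamma_t-k|\le\delta,\ \pm z_t\ge K\},\text{ the drift }\E_t[z_{t+H}-z_t]\\
\text{has the sign of }G(k\pm)-k\text{ and modulus at least }\varepsilon H.
\end{gathered}
\end{equation}
Fix a large $t_*$, put $t_j=t_*+jH$, and let
$$
B=\{\gamma_t\to k\}\cap\{|\gamma_t-k|\le\delta\text{ for all }t\ge t_*\}.
$$
On $B$ we have $z_t/t\to0$. By \eqref{eq:kink} and the strong law, almost surely on $B$ the sequence $z_{t_j}$ stays neither above $K$ nor below $-K$ from some time on.

{\bf 3.} Suppose that $k$ is not stable. Then $G(k+)>k$ or $G(k-)<k$. The two cases are symmetric, and we treat the first.

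By \eqref{eq:kink} and Lemma \ref{lem:moments}, for small $\alpha>0$ the sequence $e^{-\alpha z_{t_j}}$ is a supermartingale until $z_{t_j}\le K$ or $|\gamma_{t_j}-k|>\delta$. By Step 2, on $B$ the sequence $z_{t_j}$ always returns below $K$. So there is $K'$ such that $\P_{t_j}(B)\le1/2$ whenever $z_{t_j}\ge K'$. Lemma \ref{lem:steer} then gives $p>0$ such that $\P_{t_j}(B)\le1-p$ whenever $z_{t_j}\ge-K$.

By Step 2 again, the last condition holds infinitely often on $B$. But $\P_{t_j}(B)\to1$ almost surely on $B$, by L\'evy's zero-one law. Hence $\P(B)=0$. Letting $t_*\to\infty$, we see that $\gamma$ almost surely does not converge to $k$.

{\bf 4.} Let $g$ be stable. Choose $\delta$ so that $[g-2\delta,g+2\delta]$ contains no other kink or fixed point. Then $G$ is above the diagonal on $[g-2\delta,g-\delta]$ and below it on $[g+\delta,g+2\delta]$. Lemma \ref{lem:steer}, applied conditionally on $\F_{t-1}$, shows that $\P(|\gamma_t-g|<\delta)>0$ for every large $t$. On this event, by Lemma \ref{lem:barrier}, $\gamma$ stays in $[g-2\delta,g+2\delta]$ forever with conditional probability at least $1/2$. Its limit is then $g$.
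\end{proof}

\subsection{Coexistence}

Let $k$ be a stable kink, $\chi$ the corresponding switching rate and $I=I(\chi)$. The members of $I$ have distinct risk aversions. With $z_t$ as in Step 2 above, \eqref{eq:foc} reads
\begin{equation}\label{eq:detrended}
c^i_t=e^{\chi t}(\mu_ie^{z_t})^{1/R_i},\qquad i\in I.
\end{equation}

We first remove the other members. Let $\bar s(z)\in\Delta$ be supported on $I$ and proportional there to $(\mu_ie^z)^{1/R_i}$. Starting from a point $a=(z,\xi)$, put
$$
\bar z_t=z-\log Y^{\bar s(z),\xi}_t-kt .
$$
The shares of this reduced household at time $t$ are $\bar s(\bar z_t)$. By Proposition \ref{prop:dual}(b), $(\bar z_t,\xi_t)$ is a time-homogeneous Markov process. Let $Q_t$ be its semigroup.

\begin{proposition}\label{prop:ergodic}
For all small $\alpha>0$, put $w(a)=w(z)=e^{\alpha|z|}$. There is a probability $\Pi$ on $\R$, with support unbounded above and below, such that
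$$
|Q_tf(a)-\Pi(f)|\le Ce^{-ct}w(a)
$$
for every nondecreasing function $f$ of $z$ with values in $[0,1]$.
\end{proposition}

\begin{proof}
{\bf 1.} Take two copies with the same initial factor and the same noise. If their first coordinates meet, they coincide afterwards, by Proposition \ref{prop:dual}(b). Paths are continuous, so the order of the copies is preserved. Thus $Q_t$ preserves the cone $\mathcal M$ of bounded Borel functions $f(z,\xi)$ that are nondecreasing in $z$.

{\bf 2.} As $z\to\pm\infty$, $\bar s(z)$ tends to the vertex of the leader at $k\pm$. Since $G(k-)>k>G(k+)$, \eqref{eq:drift} shows that $\bar z$ drifts towards the origin outside a bounded interval. With Lemma \ref{lem:moments} this gives, for small $\alpha$,
$$
Q_tw\le Ce^{-ct}w+C_1\qquad(t\ge0).
$$
Choose $t_1\ge1$ such that the laws $P_{t_1}(\xi,\cdot)$ are within $1/4$ of each other in total variation. Choose $T\ge1+t_1$ such that $Q_Tw\le w/4+C_1$.

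{\bf 3.} We claim that there is $p\in(0,1)$ with the following property. If $w(a)+w(a')\le8C_1$, copies started at $a$ and $a'$ can be coupled so that
$$
\P\big(\xi_T=\xi'_T,\ \bar z_T\ge\bar z'_T\big)\ge p .
$$
By Lemma \ref{lem:moments}, there is $K_1$ such that each copy moves by less than $K_1$ in time $t_1$ with probability at least $7/8$. First run the copies independently for one unit of time. By Lemma \ref{lem:steer}, $\bar z_1-\bar z'_1\ge2K_1$ with probability bounded below. Next run them for a time $t_1$, with a maximal coupling of the final values of the factors. With conditional probability at least $3/4-1/8-1/8$, the factors then agree and the order is kept. From then on, use the same noise and apply Step 1.

{\bf 4.} We follow \cite{HM}, working on the cone $\mathcal M$. Let $u(a,a')=p\,(w(a)+w(a'))/(4C_1)$ and
$$
\|f\|=\sup_{a,a'}\frac{|f(a)-f(a')|}{1+u(a,a')} .
$$
Let $f\in\mathcal M$. If $u=u(a,a')\le2p$, Step 3 applies, and
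$$
Q_Tf(a')-Q_Tf(a)\le\|f\|\big(1-p+\tfrac u4+\tfrac p2\big)\le\big(1-\tfrac p2\big)\|f\|(1+u).
$$
If $u>2p$, any coupling bounds the same difference by
$$
\|f\|\big(1+\tfrac u4+\tfrac p2\big)\le\|f\|\big(1+\tfrac u2\big)\le\frac{1+p}{1+2p}\,\|f\|(1+u).
$$
The points $a$ and $a'$ can be exchanged, so $Q_T$ strictly contracts this seminorm on $\mathcal M$. For $f\in\mathcal M$ with values in $[0,1]$ we obtain
$$
|Q_tf(a)-Q_tf(a')|\le Ce^{-ct}(w(a)+w(a')).
$$
Integrate $a'$ against $Q_v(a,\cdot)$, for arbitrary $v\ge0$, and use Step 2. This shows that the distribution functions of $\bar z_t$ are uniformly Cauchy, at the stated rate. They are tight by Step 2, so they converge to a law $\Pi$ that does not depend on $a$. By tightness and Lemma \ref{lem:steer}, $\Pi$ charges every half-line.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and (iii)]
We return to the full household. Take $\delta$, $H$, $t_*$ and $t_j$ as in Step 2 of the proof of (i). Let
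$$
A_t=\{|\gamma_v-k|\le\delta\text{ for }t_*\le v\le t\},\qquad A=\bigcap_tA_t .
$$
As $t_*\to\infty$, the events $A$ increase to $\{\Gamma=\chi\}$, up to a null set. So it is enough to argue on $A$.

For small $\alpha$, \eqref{eq:kink} and Lemma \ref{lem:moments} give $\E_tw(z_{t+H})\le(1-c)w(z_t)+C$ on $A_t$. Hence
\begin{equation}\label{eq:tight}
\sup_{t\ge t_*}\E[w(z_t);A_t]<\infty .
\end{equation}
On $A_t$ the members outside $I$ have exponentially small shares, by \eqref{eq:lines}. Thus $|s_t-\bar s(z_t)|\le Ce^{-ct}$ there. Let $f:\R\to[0,1]$ be nondecreasing and Lipschitz. Lemma \ref{lem:stability} and Proposition \ref{prop:ergodic} give
\begin{equation}\label{eq:transfer}
|\E_tf(z_{t+v})-\Pi(f)|\le Ce^{-cv}w(z_t)+o(1)\qquad\text{on }A_t .
\end{equation}
The term $o(1)$ is deterministic and tends to zero as $t\to\infty$, locally uniformly in $v$.

Since $\P(A_t\setminus A)\to0$, we may integrate \eqref{eq:transfer} over $A_t$ and use \eqref{eq:tight}. Letting $t\to\infty$ and then $v\to\infty$ gives $\E[f(z_t);A]\to\Pi(f)\P(A)$. By \eqref{eq:detrended}, this is the convergence in law, with $Z$ distributed according to $\Pi$.

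We turn to time averages. On $A_{t_j}$, \eqref{eq:kink} gives
$$
\E_{t_j}\big[z_{t_{j+1}}^2-z_{t_j}^2\big]\le C-2\varepsilon H|z_{t_j}| .
$$
These increments, restricted to $A_{t_j}$, are bounded in $L^2$ by \eqref{eq:tight}. The strong law then shows that, almost surely on $A$, the indices with $|z_{t_j}|>K$ have upper density at most $C/K$.

Put $f_j=H^{-1}\int_{t_j+v}^{t_{j+1}+v}f(z_t)\,dt$. The bounded sequence $f_j-\E_{t_j}f_j$ splits into finitely many sequences of martingale differences, so its averages tend to zero. By \eqref{eq:transfer}, almost surely on $A$,
$$
\limsup_{T\to\infty}\Big|\frac1T\int_0^Tf(z_t)\,dt-\Pi(f)\Big|\le Ce^{-cv}w(K)+\frac CK .
$$
Let $v\to\infty$ and then $K\to\infty$. A countable family of such functions $f$ determines weak convergence, so (ii) follows.

The semigroup $Q_t$ involves only the market and the members of $I$. If $I=\{i,j\}$, a change of weights translates the curve $z\mapsto\bar s(z)$ in $z$. It translates $\Pi$ by the same amount, and so leaves the law of $\bar s(Z)$ unchanged. This proves (iii).
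\end{proof}

\subsection{Comparison with the complete market case}

In a complete market $g\equiv g_0$. We now show that any departure from this identity produces both new regimes.

\begin{theorem}\label{thm:dichotomy}
Under Assumption \ref{ass:market}, exactly one of the following holds.
\begin{enumerate}
\item[(a)] For every $(R,\beta)\in\D$, the minimal deflator is optimal from $m$-almost every state. Then every regular household has a sole survivor, the member with the largest $(g_0-\beta_i)/R_i$.
\item[(b)] The set $\{g>g_0\}$ is open and dense in $\D$. Then there is a nonempty open set of couples in $\D^2$ for which both members survive almost surely. For every $n\ge2$, there is also a nonempty open set of households in $\D^n$ for which each member is the sole survivor with positive probability.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf 1.} Fix the initial state. We claim that $Y^0$ is optimal for $(R,\beta)$ if and only if
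\begin{equation}\label{eq:orth}
\E\Big[\Lambda_\infty\int_0^\infty e^{-\lambda t}(Y^0_t)^q\,dt\Big]=0
\end{equation}
for every bounded martingale $\Lambda=\int h^\top dW^\perp$. Necessity follows by differentiating the objective along the deflators $Y^0(1+\varepsilon\Lambda)$. For sufficiency, let $Y^0M\in\Y$. Apply \eqref{eq:orth} to $M-1$, stopped when $M$ reaches a large level. Fatou's lemma gives $\E\int e^{-\lambda t}(Y^0_t)^q(M_t-1)\,dt\le0$. We conclude with the inequality $\phi_q(Y^0M)\ge\phi_q(Y^0)-(Y^0)^q(M-1)$.

The left side of \eqref{eq:orth} is a Laplace transform in $(q,\lambda)$ that converges absolutely for preferences in $\D$. It is therefore real analytic on $\D$. Suppose that $g=g_0$ on a nonempty open set. For $m$-almost every state, $Y^0$ is then optimal for all preferences in a countable dense subset of it. For such a state, \eqref{eq:orth} extends to all of $\D$ by analyticity. So either $g\equiv g_0$, or the open set $\{g>g_0\}$ is dense. In the first case $G\equiv g_0$, and Proposition \ref{prop:single} and Theorem \ref{thm:main} give (a).

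{\bf 2.} In the second case, pick $(R_1,\beta_1)$ with $R_1>1$ and $g_1>g_0$, and pick $k\in(g_0,g_1)$. Let $R_2=1$ and $\beta_2=\lambda_1+q_1k>0$. The two lines meet at $k$, and $G(k-)=g_1>k>g_0=G(k+)$. Thus $k$ is the only stable point. These strict inequalities persist for nearby couples, because $g$ is continuous.

{\bf 3.} For the last claim, we construct $R_n<\dots<R_1<1$ such that $L_j$ and $L_{j+1}$ meet at a point $k_j$ with
\begin{equation}\label{eq:ladder}
g_0<g_1<k_1<g_2<\dots<k_{n-1}<g_n .
\end{equation}
Start from any $(R_n,\beta_n)\in\D$ with $R_n<1$ and $g_n>g_0$. Suppose that member $j+1$ has been chosen. Since $g_0\le\hat g(1)<\hat g(R_{j+1})$, we can take $k$ with $g_0<k<\min(g_{j+1},\hat g(R_{j+1}))$. Then
$$
\beta^*=\frac{\beta_{j+1}-(1-R_{j+1})k}{R_{j+1}}>0,
$$
and the line of the preferences $(1,\beta^*)$ meets $L_{j+1}$ at $k$. Recall that $g(1,\beta^*)=g_0$. By density and continuity, there is $(R_j,\beta_j)$ near $(1,\beta^*)$ with $R_{j+1}<R_j<1$ and $g_0<g_j<k_j<g_{j+1}$.

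The slopes of the lines increase with $j$, and so do the points $k_j$. By \eqref{eq:ladder}, member $j$ is therefore the leader at $g_j$, and all $n$ points $g_j$ are stable. The household is regular, and \eqref{eq:ladder} is an open condition.
\end{proof}

\section{Application}\label{sec:application}

\subsection{A mean-reverting market price of risk}

Take one stock, a constant rate $r\ge0$, and the price of risk itself as the factor:
$$
d\theta_t=-\lambda_\theta(\theta_t-\bar\theta)\,dt+a(\theta_t)\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dW^\perp_t\big).
$$
Here $a(\theta)=\sigma_\theta\sqrt{(\theta-\theta_-)(\theta_+-\theta)}$, with $0<\theta_-<\bar\theta<\theta_+$ and $\lambda_\theta,\sigma_\theta>0$. The drift is that of \cite{KO,Wac,MNP}, and the volatility confines $\theta$ to $[\theta_-,\theta_+]$. The complete market of \cite{MNP} has $\rho=-1$.

Pathwise uniqueness and comparison hold by the Yamada--Watanabe criterion. With positive probability, the solution started at $\theta_-$ is above $\bar\theta$ at time $1$. Likewise, the solution started at $\theta_+$ is below $\bar\theta$ at time $1$ with positive probability. By comparison, two independent copies meet by time $1$ with a probability bounded below, whatever their starting points. So Assumption \ref{ass:market} holds. The law $m$ is a beta law on $(\theta_-,\theta_+)$.

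\begin{proposition}\label{prop:jacobi}
If $|\rho|<1$, then $g(R,\beta)>g_0$ for every $(R,\beta)\in\D$ with $R\ne1$.
\end{proposition}

\begin{proof}
Let $f(\theta)=\E\big[\int_0^\infty e^{-\lambda t}(Y^0_t)^q\,dt\mid\theta_0=\theta\big]$. This function is positive and bounded. By the Feynman--Kac formula on compact subintervals, it is smooth on $(\theta_-,\theta_+)$ and satisfies
$$
\tfrac12a^2f''-\big(\lambda_\theta(\theta-\bar\theta)+q\rho a\theta\big)f'-\Big(\lambda+qr+\frac{q\theta^2}{2R}\Big)f+1=0 .
$$
While $\theta_t$ is in the open interval, the martingale $\E_t\int_0^\infty e^{-\lambda u}(Y^0_u)^q\,du$ has loading
$$
e^{-\lambda t}(Y^0_t)^q\sqrt{1-\rho^2}\,a(\theta_t)f'(\theta_t)
$$
on $W^\perp$. If $Y^0$ were optimal from some interior point, this loading would vanish by \eqref{eq:orth}. Then $f$ would be constant. The equation would force $q\theta^2$ to be constant, which is false for $q\ne0$.
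\end{proof}

\subsection{Coexistence and lock-in}

\begin{corollary}
In this market, let $|\rho|<1$.
\begin{enumerate}
\item[(i)] Consider a couple with $R_1\ne1=R_2$. Let $\beta_2>0$ lie strictly between $\lambda_1+q_1g_0$ and $\lambda_1+q_1g_1$. The set of such $\beta_2$ is a nonempty open interval. If $R_1>1$, both members survive almost surely. If $R_1<1$, exactly one survives, and each does so with positive probability.
\item[(ii)] Let $R_1>\dots>R_n=1$, with $n\ge2$, and let all members have the same discount rate $\beta$. There is $\varepsilon>0$ such that, for $\beta\in(g_0,g_0+\varepsilon)$, all $n$ members survive almost surely. The vector $(c^1_t,\dots,c^n_t)$ then converges in law, to a limit that does not depend on the initial wealth.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the kink $k$ solves $\beta_2=\lambda_1+q_1k$, so the hypothesis says that $g_0<k<g_1$. Such $k$ exist by Proposition \ref{prop:jacobi}, and those near $g_0$ give $\beta_2>0$ by the definition of $\D$. If $R_1>1$, member $1$ leads to the left of $k$, and $k$ is the only stable point. If $R_1<1$, she leads to the right of $k$, and the stable points are $g_0$ and $g_1$.

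In (ii), all lines pass through the single kink $k=\beta$, where $\chi=0$. We have $G(k+)=g_0<\beta$. Since $g(R_1,g_0)>g_0$ and $g$ is continuous, we also have $G(k-)=g(R_1,\beta)>\beta$ for $\beta$ close to $g_0$. Theorem \ref{thm:main} gives both statements.
\end{proof}

When $|\rho|=1$, the noise $W^\perp$ plays no role and $g\equiv g_0$, so both parameter ranges are empty. They open up as soon as the correlation is imperfect.

\end{document}
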